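# Inviscid limit, wall layer and SQP-method for Navier-Stokes control with a vorticity cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the instationary no-slip Navier-Stokes equations in dimension $d=2,3$ as the viscosity $\nu$ tends to zero. The control is unconstrained and acts on the whole domain, and the objective contains a vorticity term. Let an extremal of the inviscid problem belong to $W^{1,p}\times L^p$, $p>d+1$, and satisfy a second-order sufficient condition. We show that it is the strong limit of viscous extremals, that the velocity keeps the no-slip condition in the limit, and that the control has an explicit exponential wall layer of thickness proportional to $\nu$. Near these extremals the unmodified SQP-method converges quadratically, with radius and constant independent of $\nu$. For sufficiently regular data of any size and time horizons $T\ge1$, the hypotheses hold at the global minimizer once the control cost is below a threshold independent of $\nu$.

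**Key words.** Optimal control, Navier-Stokes equations, inviscid limit, boundary layer, SQP-method

**AMS subject classifications.** Primary 49M37, Secondary 49K40, 76D55, 76D10

## 1. Introduction

Our subject is the minimization of
$$
J(y,u)=\frac{\alpha_T}{2}\int_\Omega|y(T)-y_T|^2+\frac{\alpha_Q}{2}\int_Q|y-y_Q|^2+\frac{\alpha_R}{2}\int_Q|\operatorname{curl}y|^2+\frac\gamma2\int_Q|u|^2 \tag{1.1}
$$
over $u\in L^2(Q)^d$, subject to
$$
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=u,\qquad \operatorname{div}y=0,\qquad y|_\Sigma=0,\qquad y(0)=y_0. \tag{1.2}
$$
The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded with $C^3$-boundary $\Gamma$. We put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. An exponent $d+1<p<\infty$ is fixed. The fields $y_0,y_T\in W^{2,p}(\Omega)^d$ are solenoidal and vanish on $\Gamma$, and $y_Q\in L^p(Q)^d$. The weights satisfy $\alpha_T,\alpha_Q\ge0$ and $\alpha_R,\gamma>0$.

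Wachsmuth [18] proved local quadratic convergence of the SQP-method for this functional, for $d=2$, fixed $\nu>0$ and box constraints. In that analysis all smoothing comes from the viscosity, and the vorticity term is just a source in the adjoint equation. We ask whether it can do more: *can the vorticity term take over the role of the viscosity as $\nu\to0$?*

There is a reason to expect this. After the control is eliminated, the optimality system has the formal symbol
$$
\gamma(\tau+y\cdot k)^2+\gamma\nu^2|k|^4+\alpha_R|k|^2 .
$$
At $\nu=0$ it is elliptic in space and time exactly if $\alpha_R>0$. We turn this observation into an $L^p$-estimate that holds up to the wall, for velocities of any size, uniformly in $\nu$ (Theorem 2.4). With $\kappa=\sqrt{\alpha_R/\gamma}$, the consequences are as follows.

1. The radius and the constant of quadratic convergence of the SQP-method are controlled by the $W^{1,p}(Q)\times L^p(Q)$-norm of state and adjoint state and by the constant in the second-order condition. They have no further dependence on $\nu\in[0,1]$ (Theorem 4.3).

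2. An inviscid extremal in this space that satisfies the second-order condition is the strong limit of viscous extremals (Theorem 5.1). With $\bar u$ its control and $\varrho$ the distance to the wall,
$$
u_\nu=\big(1-e^{-\kappa\varrho/\nu}\big)\bar u+o(\sqrt\nu)\quad\text{in }L^2(Q)^d
$$
(Theorem 5.3). The velocities converge in $W^{1,p}(Q)$, hence uniformly, so no Prandtl layer forms.

3. For data of any size and $T\ge1$, these hypotheses hold if $\gamma$ is below a threshold independent of $\nu$. The SQP-method then converges from zero. If $p\ge d+2$ and $\nu>0$, its limit is the unique global minimizer, even among Leray-Hopf solutions in three dimensions (Theorem 4.4).

For general $\gamma$, the existence of an extremal with these properties remains an assumption. We do not impose control bounds. Section 5.3 shows that Theorem 4.3 becomes false if bounds are imposed, if $\alpha_R=0$, or if $p<d+1$.

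Vorticity functionals in flow control go back to Abergel and Temam [2]. Convergence of SQP and Newton methods was established in [17] for semilinear parabolic equations and in [10, 11, 18] for flow control. Casas and Mateos [4] recently obtained quadratic convergence from an $L^2$-neighborhood under a no-gap condition and strict complementarity. These flow control results concern a fixed viscosity.

Parabolic optimality systems with fixed diffusion were treated as elliptic problems in space and time in [9]. Singular perturbations in optimal control were studied by Lions [13]. The closest relative of our inviscid problem is the weighted inertia-dissipation functional of Ortiz, Schmidt and Stefanelli [15], which is used there to construct Leray-Hopf solutions. A strip of thickness $\nu$ also appears in Kato's criterion [12] for uncontrolled flow. We know of no earlier version of results 1–3.

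Section 2 introduces the spaces and states the linear estimates. Section 3 treats optimality conditions and Section 4 the SQP-method. The inviscid limit and the examples follow in Section 5. The longer proofs are collected in Section 6.

## 2. Notations and preliminary results

We write $|\cdot|_q$ and $|\cdot|_{m,q}$ for the norms of $L^q(\Omega)$ and $W^{m,q}(\Omega)$, and $\|\cdot\|_q$ for the norm of $L^q(Q)$. The pairings are $(\cdot,\cdot)$ and $(\cdot,\cdot)_Q$. Let $H_q$ and $V_q$ be the closures of the solenoidal test fields in $L^q$ and $W^{1,q}$, and let $H=H_2$, $V=V_2$. Let $P$ be the Helmholtz projection and $A=-P\Delta$ the Stokes operator, with domain $W^{2,q}\cap V_q$. We set
$$
b_Q(a,v,w)=(a\cdot\nabla v,w)_Q,\qquad B(y)=P(y\cdot\nabla y).
$$
Recall that $|\operatorname{curl}v|_2=|\nabla v|_2$ on $V$. We use the following known facts.

**Theorem 2.1.** *Let $1<q<\infty$.*

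*(i) $P$ is bounded on $L^q$ and on $W^{1,q}$, and $H_q'=H_{q'}$. The operator $A$ is invertible with $|Av|_q\simeq|v|_{2,q}$. Moreover $D(A^{1/2})=V_q$ with $|A^{1/2}v|_q\simeq|\nabla v|_q$. For $q=2$, $D(A^{1/8})=H\cap H^{1/4}(\Omega)^d$.*

*(ii) For bounded holomorphic functions $m$ on the sector $S=\{|\arg s|<\pi/8\}$ one has $\|m(A)\|_{\mathcal L(H_q)}\le c\sup_S|m|$. The same holds for $1-\Delta$ on $L^q(\mathbb R^d)$.*

*(iii) Let $\Lambda$ be invertible and sectorial on $H_q$ or $L^q(\mathbb R^d)$, with $\|\Lambda^{i\tau}\|\le c_0e^{\pi|\tau|/8}$ for real $\tau$. For $0<T\le\infty$ and a right-hand side $f$ of class $L^q$ in time, the problem $z_t+\Lambda z=f$, $z(0)=0$ has a unique solution, and $\|z_t\|_q+\|\Lambda z\|_q\le c\|f\|_q$. The constant depends only on $c_0$, $q$ and the space.*

See [6, 7, 14] for (i), [1, 14] for (ii), and [5, 8] for (iii).

### 2.1. Scaling

Substitute $y(t)=\kappa\tilde y(\kappa t)$ and $u(t)=\kappa^2\tilde u(\kappa t)$, scale the data like $y$, and divide $J$ by $\alpha_R\kappa$. The result is a problem of the same form with
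$$
\tilde\alpha_R=\tilde\gamma=1,\qquad \tilde\nu=\nu/\kappa,\qquad \tilde T=\kappa T,\qquad \tilde\alpha_Q=\alpha_Q/\alpha_R,\qquad\tilde\alpha_T=\kappa\alpha_T/\alpha_R. \tag{2.1}
$$
The adjoint state transforms as $\lambda(t)=\alpha_R\tilde\lambda(\kappa t)$, and SQP iterates are mapped to SQP iterates.

Unless stated otherwise, we therefore take $\alpha_R=\gamma=1$ and $\nu\in[0,1]$. Any other bounded range of viscosities would do. Constants $c$ may depend on $\Omega,p,T,\alpha_T,\alpha_Q$, but **never on $\nu$**.

### 2.2. The linear system

Put $\mathbb L^q=L^q(0,T;H_q)$. Let $Y^q_\nu$ be the space of $y\in W^{1,q}(0,T;H_q)\cap L^q(0,T;V_q)$ with finite norm
$$
\|y\|_{Y^q_\nu}=\|y_t\|_q+\|\nabla y\|_q+\nu\|Ay\|_q .
$$
The last term is omitted for $\nu=0$. Thus $Y^q_0$ consists of the solenoidal fields in $W^{1,q}(Q)^d$ that vanish on $\Sigma$. Let $Z^q_\nu=\{z\in Y^q_\nu:z(0)=0\}$ and
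$$
X^q_\nu=Y^q_\nu\times\mathbb L^q,\qquad \mathring X^q_\nu=Z^q_\nu\times\mathbb L^q,\qquad R^q_\nu=\mathbb L^q\times(Z^{q'}_\nu)',\qquad X=X^p_0 .
$$
Let $j(y)$ denote the first three terms of (1.1), so that
$$
j''(z,w)=\alpha_T(z(T),w(T))+\alpha_Q(z,w)_Q+(\nabla z,\nabla w)_Q .
$$
For $\zeta=(z,\mu)$, $\xi=(y,\lambda)\in X$ and a bounded field $a$, define
$$
\begin{aligned}
K_\nu\zeta&=\big(z_t+\nu Az+\mu,\ \ w\mapsto j''(z,w)-(\mu,w_t+\nu Aw)_Q\big),\\
\mathcal D(a)\zeta&=\big(P(a\cdot\nabla z),\ \ w\mapsto-b_Q(a,w,\mu)\big),\\
\mathcal C(\xi)\zeta&=\big(P(z\cdot\nabla y),\ \ w\mapsto-b_Q(w,y,\mu)-b_Q(z,w,\lambda)-b_Q(w,z,\lambda)\big).
\end{aligned}
$$
The bilinear map $N(\xi,\zeta)=\frac12(\mathcal D(y)+\mathcal C(\xi))\zeta$ is symmetric.

**Lemma 2.2.** *Let $q\in\{2,p\}$ and $\frac1q\le\frac1{\tilde q}<\frac1q+\frac1{d+1}-\frac1p$. Then $\mathcal C(\xi):X^q_\nu\to R^q_\nu$ is compact, and*
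$$
\|\mathcal D(a)\zeta\|_{R^q_\nu}\le c\big\||a|(|\nabla z|+|\mu|)\big\|_q,\qquad
\|\mathcal C(\xi)\zeta\|_{R^q_\nu}\le c\|\xi\|_X\|\zeta\|_{X^{\tilde q}_0},
$$
$$
\|N(\xi,\zeta)\|_{R^q_\nu}\le c_N\|\xi\|_X\|\zeta\|_{X^q_0}.
$$
*The constants are uniform for $T\ge1$.*

*Proof.* The first estimate is immediate. Put $\frac1r=\frac1q-\frac1p$ and $\frac1s=1-\frac1p-\frac1{\tilde q}$. Hölder's inequality gives
$$
\|z\cdot\nabla y\|_q\le\|z\|_r\|\nabla y\|_p,\qquad |b_Q(z,w,\lambda)|\le\|z\|_r\|\nabla w\|_{q'}\|\lambda\|_p,
$$
$$
|b_Q(w,y,\mu)|+|b_Q(w,z,\lambda)|\le\|w\|_s\big(\|\nabla y\|_p\|\mu\|_{\tilde q}+\|\nabla z\|_{\tilde q}\|\lambda\|_p\big).
$$
The imbeddings $W^{1,\tilde q}(Q)\hookrightarrow L^r(Q)$ and $W^{1,q'}(Q)\hookrightarrow L^s(Q)$ are compact. This proves the claims on $\mathcal C$. The bound on $N$ follows with $\tilde q=q$ and $W^{1,p}(Q)\hookrightarrow L^\infty(Q)$. Since $r\ge\tilde q$ and $s\ge q'$, summation over unit time intervals gives uniform imbedding constants. ∎

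The next two theorems are proved in Sections 6.1 and 6.2.

**Theorem 2.3.** *For $1<q<\infty$, the operator $K_\nu:\mathring X^q_\nu\to R^q_\nu$ is invertible. The bound on its inverse is independent of $\nu$ and $\alpha_T$, and uniform for $T\ge1$. The same holds if $(H_q,A)$ is replaced by $(L^q(\mathbb R^d),1-\Delta)$ and $\nabla$ by $A^{1/2}$.*

**Theorem 2.4.** *Let $\mathcal K\subset C(\bar Q)^d$ be a compact set of fields vanishing on $\Sigma$. Then $K_\nu+\mathcal D(a):\mathring X^p_\nu\to R^p_\nu$ is invertible, with inverse bounded uniformly for $a\in\mathcal K$ and $\nu\in[0,1]$.*

No smallness of $a$ is required, although $\mathcal D(a)$ has the same order as $K_0$.

## 3. Optimality conditions

### 3.1. First-order conditions

Let $L_yw=w_t+\nu Aw+B'(y)w$. For $\xi=(y,\lambda)\in X^p_\nu$ define
$$
F_\nu(\xi)=\big(y_t+\nu Ay+B(y)+\lambda,\ \ w\mapsto j'(y)w-(\lambda,L_yw)_Q\big)\in R^p_\nu .
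$$
With $\langle g_0,w\rangle=\alpha_T(y_T,w(T))+\alpha_Q(y_Q,w)_Q$, we have
$$
F_\nu(\xi)=K_\nu\xi+N(\xi,\xi)-(0,g_0),\qquad F_\nu'(\xi)=K_\nu+2N(\xi,\cdot).
$$
The second formula makes sense for every $\xi\in X$.

**Definition 3.1.** *A pair $\bar\xi=(\bar y,\bar\lambda)\in X^p_\nu$ is an extremal if $\bar y(0)=y_0$ and $F_\nu(\bar\xi)=0$. Its control is $\bar u=-\bar\lambda$.*

For $\nu>0$ this is the usual optimality system [18, Section 3], with the adjoint equation in transposed form. For $\nu=0$ the state is a forced Euler flow that vanishes on the wall.

Let $(y,u)$ solve (1.2), and suppose that $w=y-\bar y\in Z^{p'}_\nu$ and $w\cdot\nabla w\in L^{p'}(Q)^d$. Then $h=u-\bar u$ satisfies $Ph=L_{\bar y}w+B(w)$. Testing the adjoint equation with $w$ gives the exact identity
$$
J(y,u)-J(\bar y,\bar u)=\tfrac12j''(w,w)+\tfrac12\|h\|_2^2-b_Q(w,w,\bar\lambda). \tag{3.1}
$$

### 3.2. Second-order sufficient condition

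Along the linearized state equation, the second derivative of the Lagrangian is
$$
\mathcal H_{\nu,\xi}(w)=j''(w,w)+\|L_yw\|_2^2-2b_Q(w,w,\lambda).
$$
We say that $(\nu,\xi)$ satisfies (SSC) with constant $\delta>0$ if
$$
\mathcal H_{\nu,\xi}(w)\ge\delta\|w\|_2^2\qquad\text{for all }w\in Z^2_\nu. \tag{SSC}
$$
For fixed $\nu>0$, this is equivalent to the condition of [18] without control bounds, by the energy estimate for $L_y$ and the next lemma.

**Lemma 3.2.** *Let $\|\xi\|_X\le M$. There are $c_1,c_2>0$, depending on $M$, such that*
$$
\mathcal H_{\nu,\xi}(w)\ge c_1\|w\|_{Y^2_\nu}^2-c_2\|w\|_2^2\qquad\text{on }Z^2_\nu. \tag{3.2}
$$
*If (SSC) holds, there are $r_0,\delta'>0$, depending on $M$ and $\delta$, such that*
$$
\mathcal H_{\nu,\xi'}(w)\ge\delta'\|w\|^2_{Y^2_\nu}\qquad\text{whenever }\|\xi'-\xi\|_X\le r_0. \tag{3.3}
$$
*For these $\xi'$, the operators $F'_\nu(\xi'):\mathring X^2_\nu\to R^2_\nu$ have uniformly bounded inverses.*

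*Proof.* Since $w(0)=0$,
$$
\|w_t\|_2^2+\nu^2\|Aw\|_2^2\le\|w_t+\nu Aw\|_2^2. \tag{3.4}
$$
With $\frac1r=\frac12-\frac1p$, this yields $\|w\|_{Y^2_\nu}\le c(\|L_yw\|_2+\|\nabla w\|_2+\|w\|_r)$. Also $|b_Q(w,w,\lambda)|\le M\|w\|_r\|\nabla w\|_2$. By compactness, $\|w\|_r\le\epsilon\|w\|_{Y^2_0}+c_\epsilon\|w\|_2$, and (3.2) follows.

A convex combination of (3.2) and (SSC) gives (3.3) at $\xi'=\xi$. On bounded subsets of $X$, Lemma 2.2 gives
$$
|\mathcal H_{\nu,\xi}(w)-\mathcal H_{\nu,\xi'}(w)|\le c\|\xi-\xi'\|_X\|w\|^2_{Y^2_\nu}, \tag{3.5}
$$
which extends (3.3) to a ball. Finally, eliminate $\mu=f-L_{y'}z$ from $F'_\nu(\xi')(z,\mu)=(f,g)$. What remains is a variational equation with quadratic form $\mathcal H_{\nu,\xi'}$, to which the Lax-Milgram lemma applies. ∎

We have $\|B(w)\|_2\le\|w\|_\infty\|\nabla w\|_2$. By (3.1) and (3.3), an extremal satisfying (SSC) is therefore a strict minimizer among states in $Y^2_\nu$ that are uniformly close to $\bar y$.

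## 4. SQP-method

Given $\xi_n=(y_n,\lambda_n)\in X$, the method solves
$$
\min\ J(y,u)-b_Q(y-y_n,y-y_n,\lambda_n)\quad\text{subject to}\quad L_{y_n}y=Pu+B(y_n),\quad y(0)=y_0 \tag{$P^n$}
$$
over $Y^2_\nu\times L^2(Q)^d$. The solution is $(y_{n+1},u_{n+1})$, and its multiplier is $\lambda_{n+1}=-u_{n+1}$.

### 4.1. Strong regularity, uniformly in the viscosity

**Theorem 4.1.** *Let $\|\xi\|_X\le M$, and let $(\nu,\xi)$ satisfy (SSC) with constant $\delta$. Then $F'_\nu(\xi):\mathring X^p_\nu\to R^p_\nu$ is invertible, and its inverse is bounded by a constant $c_F(M,\delta)$.*

*Proof.* Bounded subsets of $Y^p_0$ are relatively compact in $C(\bar Q)^d$, so Theorem 2.4 applies to $K_\nu+\mathcal D(y)$. By Lemma 2.2, $F'_\nu(\xi)$ is a Fredholm operator of index zero, and for some $\tilde p\in(2,p)$
$$
\|\zeta\|_{X^p_\nu}\le c\big(\|F'_\nu(\xi)\zeta\|_{R^p_\nu}+\|\zeta\|_{X^{\tilde p}_0}\big).
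$$
Interpolation between $L^2$ and $L^p$ and absorption replace the last norm by $\|\zeta\|_{X^2_0}$. By Lemma 3.2, this is at most $c\|F'_\nu(\xi)\zeta\|_{R^2_\nu}\le c\|F'_\nu(\xi)\zeta\|_{R^p_\nu}$. Injectivity and the bound follow. ∎

**Lemma 4.2.** *Let $\hat\xi\in X^p_\nu$ satisfy $\hat y(0)=y_0$ and $\|F'_\nu(\hat\xi)^{-1}\|\le c_F$. Put $\epsilon=\|F_\nu(\hat\xi)\|_{R^p_\nu}$. If $8c_F^2c_N\epsilon\le1$, there is an extremal within distance $2c_F\epsilon$ of $\hat\xi$ in $X^p_\nu$.*

*Proof.* The map $\zeta\mapsto-F'_\nu(\hat\xi)^{-1}(F_\nu(\hat\xi)+N(\zeta,\zeta))$ is a contraction of the ball of radius $2c_F\epsilon$ in $\mathring X^p_\nu$. ∎

### 4.2. Local convergence

**Theorem 4.3.** *For all $M,\delta>0$ there are $\rho_s,c_s>0$ with $c_s\rho_s\le\frac14$ and the following property. Let $\nu\in[0,1]$, and let $\bar\xi$ be an extremal with $\|\bar\xi\|_X\le M$ that satisfies (SSC) with constant $\delta$. If $\|\xi_1-\bar\xi\|_X\le\rho_s$, then every $(P^n)$ has a unique global solution, and*
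$$
\|\xi_{n+1}-\bar\xi\|_{X^p_\nu}\le c_s\|\xi_n-\bar\xi\|_X^2\qquad(n\ge1). \tag{4.1}
$$

*Proof.* On a ball around $\bar\xi$ whose radius depends only on $M$ and $\delta$, we have (3.3) and, by Theorem 4.1, a bound $\|F'_\nu(\xi)^{-1}\|\le c_F$. For $\xi_n$ in this ball, define $\xi_{n+1}\in\bar\xi+\mathring X^p_\nu$ by
$$
F'_\nu(\xi_n)(\xi_{n+1}-\bar\xi)=N(\xi_n-\bar\xi,\xi_n-\bar\xi).
$$
Then (4.1) holds with $c_s=c_Fc_N$.

Since $F_\nu(\bar\xi)=0$, the definition is equivalent to $F'_\nu(\xi_n)\xi_{n+1}=N(\xi_n,\xi_n)+(0,g_0)$. This is the optimality system of $(P^n)$. Hence a feasible increment $(w,h)$ raises the objective of $(P^n)$ by $\frac12\mathcal H_{\nu,\xi_n}(w)+\frac12\|h-Ph\|_2^2$, which is positive unless $(w,h)=0$. For small $\rho_s$, (4.1) keeps the iterates in the ball. ∎

### 4.3. Data of arbitrary size

The next statement is in the original variables.

**Theorem 4.4.** *For every $M>0$ there is $\gamma_0=\gamma_0(\Omega,p,\alpha_R,\alpha_Q,M)>0$ with the following property. Let $0<\gamma\le\gamma_0$, $\nu\in[0,1]$, $T\ge1$, $\alpha_T\ge0$, and*
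$$
|y_0|_{2,p}+|y_T|_{2,p}+\|y_Q\|_p\le M .
$$

*(i) There is an extremal $\xi_\nu$ satisfying (SSC). From every start with $\|y_1\|_{Y^p_0}+\|u_1\|_p\le M$ and $\lambda_1=-\gamma Pu_1$, the SQP-method is well defined and*
$$
\|y_n-y_\nu\|_{Y^p_0}+\|u_n-u_\nu\|_p\le C\,2^{-2^n},
$$
*where $C$ is independent of $\nu$, $T$ and $n$.*

*(ii) If $\nu>0$ and $p\ge d+2$, then $(y_\nu,u_\nu)$ is the unique global minimizer among all pairs $(y,u)$ in which $y$ is a Leray-Hopf solution of (1.2).*

*Proof.* (i) Let $\gamma\le\alpha_R$ and apply (2.1). The new viscosity is at most $1$ and the new horizon is at least $1$. The data and the starting point now have norm at most $c\varepsilon$, where $\varepsilon=M\kappa^{-1+1/p}$ tends to zero with $\gamma$. In the rest of the proof, constants depend only on $\Omega$, $p$ and $\alpha_Q/\alpha_R$.

By Theorem 2.3 and Lemma 2.2, $F'_\nu(\xi)^{-1}$ is uniformly bounded on a fixed ball around $0$ in $X$. By (3.4) and (3.5), the estimate (3.3) also holds on such a ball. Take
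$$
\hat y(t)=(1-t)_+y_0+(1-T+t)_+y_T,\qquad\hat\xi=(\hat y,0).
$$
Since $\hat y(T)=y_T$, the weight $\alpha_T$ drops out of $F_\nu(\hat\xi)$, and $\|\hat\xi\|_X+\|F_\nu(\hat\xi)\|_{R^p_\nu}\le c\varepsilon$. For small $\varepsilon$, Lemma 4.2 yields an extremal with $\|\xi_\nu\|_X\le c\varepsilon$.

The proof of Theorem 4.3 now gives $c_s\|\xi_n-\xi_\nu\|_X\le2^{-2^n}$ for all starts in a fixed ball around $0$. Scaling back proves (i).

(ii) Put $w=y-y_\nu$ and $h=u-u_\nu$. The convection terms belong to $L^{(d+2)/(d+1)}(Q)\subset L^{p'}(Q)$. Maximal regularity and uniqueness for the Stokes system therefore give $w\in Z^{p'}_\nu$, and (3.1) holds.

Since $y_\nu$ is bounded, the relative energy inequality of weak-strong uniqueness [16, Chapter V] applies:
$$
\tfrac12|w(t)|_2^2\le\int_0^t(h,w)+(w\cdot\nabla w,y_\nu)\,ds .
$$
With Poincaré's inequality we get $\|w\|^2_{L^\infty(H)}\le c(\|h\|_2^2+\|\nabla w\|_2^2)$. The exponent $r=2p/(p-2)$ lies in $[2,2+4/d]$, so $\|w\|_r\le c(\|w\|_{L^\infty(H)}+\|\nabla w\|_2)$. Consequently
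$$
|b_Q(w,w,\lambda_\nu)|\le\|w\|_r\|\nabla w\|_2\|\lambda_\nu\|_p\le c\varepsilon\big(\|h\|_2^2+\|\nabla w\|_2^2\big).
$$
For small $\varepsilon$, the right-hand side of (3.1) is at least $\frac14(\|h\|_2^2+\|\nabla w\|_2^2)$. ∎

## 5. The inviscid limit

In Sections 5.1 and 5.2 we assume:

**(H)** $\bar\xi=(\bar y,\bar\lambda)\in X$ is an extremal for $\nu=0$, and $(0,\bar\xi)$ satisfies (SSC).

Constants may now depend on $\bar\xi$ and on the data.

### 5.1. Convergence of extremals

**Theorem 5.1.** *Assume (H). For small $\nu>0$ there are extremals $\xi_\nu$, satisfying (SSC) with a common constant, such that*
$$
\|\xi_\nu-\bar\xi\|_X+\nu\|Ay_\nu\|_p\to0 .
$$
*There is a ball around $\bar\xi$ in $X$, independent of $\nu$, from which the SQP-method converges quadratically to $\xi_\nu$ with a constant independent of $\nu$. In particular, $\xi_\nu$ is the only extremal in this ball.*

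*Proof.* We claim that $(\nu,\bar\xi)$ satisfies (SSC) with constant $\delta/2$ for small $\nu$. Otherwise there are $\nu_n\to0$ and $w_n\in Z^2_{\nu_n}$ with $\|w_n\|_2=1$ and $\mathcal H_{\nu_n,\bar\xi}(w_n)\le\delta/2$. By (3.2), $\|w_n\|_{Y^2_{\nu_n}}$ is bounded.

Along a subsequence, $w_n\to w$ weakly in $Z^2_0$ and strongly in $L^{2p/(p-2)}(Q)$, while $\nu_nAw_n\rightharpoonup0$ in $\mathbb L^2$. The term $b_Q(w_n,w_n,\bar\lambda)$ converges, and the other terms are weakly lower semicontinuous. Thus $\|w\|_2=1$ and $\mathcal H_{0,\bar\xi}(w)\le\delta/2$, contradicting (H).

Next put
$$
\hat\xi_\nu=\big(y_0+(1+\nu A)^{-1}(\bar y-y_0),\ (1+\nu A)^{-1}\bar\lambda\big).
$$
By Theorem 2.1, $\hat\xi_\nu\to\bar\xi$ in $X$ and $\nu\|A\hat y_\nu\|_p+\nu\|\nabla\hat\lambda_\nu\|_p\le c\sqrt\nu$. Therefore
$$
F_\nu(\hat\xi_\nu)=F_0(\hat\xi_\nu)+\big(\nu A\hat y_\nu,\ -\nu(\nabla\hat\lambda_\nu,\nabla\,\cdot)_Q\big)
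$$
tends to zero in the norm of $R^p_\nu$. Lemma 3.2, Theorem 4.1 and Lemma 4.2 provide $\xi_\nu$, and Theorem 4.3 gives the convergence of the method. Uniqueness follows because extremals are fixed points of the iteration. ∎

In the situation of Theorem 4.4, $\xi_0$ satisfies (H). The extremals of the two theorems then coincide for small $\nu$, because those of Theorem 5.1 enter the ball of attraction found in the proof of Theorem 4.4. For $p\ge d+2$, Theorems 5.1 and 5.3 thus describe the global minimizers.

### 5.2. The wall layer

We need a trace of $\bar u$ on $\Sigma$. It is supplied by the following result, proved in Section 6.3.

**Theorem 5.2.** *Under (H), we have $\bar\lambda\in H^{3/4}(Q)^d$ and*
$$
\bar y-y_0\in\mathcal W:=H^{7/4}(0,T;H)\cap L^2(0,T;D(A^{7/8})).
$$

Let $\varrho\in C^2(\bar\Omega)$ be positive in $\Omega$ and equal to the distance to $\Gamma$ near $\Gamma$. We state the wall law in the original variables.

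**Theorem 5.3.** *Under (H), the extremals of Theorem 5.1 satisfy, in $L^2(Q)$,*
$$
u_\nu=\big(1-e^{-\kappa\varrho/\nu}\big)\bar u+o(\sqrt\nu),\qquad
\nabla y_\nu=\nabla\bar y-\kappa^{-1}e^{-\kappa\varrho/\nu}\,\bar u\otimes\nabla\varrho+o(\sqrt\nu).
$$
*In particular,*
$$
\lim_{\nu\to0}\frac1\nu\|u_\nu-\bar u\|_2^2=\frac1{2\kappa}\int_\Sigma|\bar u|^2 .
$$

*Proof.* By (2.1) we may take $\alpha_R=\gamma=1$. Put $E=e^{-\varrho/\nu}$ and $v^\nu=(1+\nu^2A)^{-1}v$.

*Step 1: the stationary profile.* Let $v\in H\cap W^{1,p}(\Omega)^d$ and $\beta=\frac56-\frac1p>\frac12$. We claim that
$$
|v^\nu-(1-E)v|_2+|\nu\nabla v^\nu-Ev\otimes\nabla\varrho|_2\le c\nu^\beta|v|_{1,p}. \tag{5.1}
$$
Normalize $|v|_{1,p}=1$. Since $v\cdot\nabla\varrho$ vanishes on $\Gamma$, Hardy's inequality bounds $v\cdot\nabla\varrho/\varrho$ in $L^p$. Hence
$$
g=\operatorname{div}((1-E)v)=\frac\varrho\nu E\;\frac{v\cdot\nabla\varrho}{\varrho}
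$$
has mean zero and satisfies $|g|_2\le c$ and $|g|_{6/5}\le c\nu^\beta$. Bogovskii's operator [6, Section III.3] gives $\psi\in H^1_0(\Omega)^d$ with
$$
\operatorname{div}\psi=g,\qquad|\nabla\psi|_2\le c,\qquad|\psi|_2\le c|\nabla\psi|_{6/5}\le c\nu^\beta .
$$
The field $e=(1-E)v-\psi-v^\nu$ lies in $V$. For $\phi\in V$, integration by parts gives
$$
(e,\phi)+\nu^2(\nabla e,\nabla\phi)=\big((\nu^2\Delta E-E)v+\nu^2\nabla E\cdot\nabla v-\psi,\phi\big)+\nu^2\big((1-E)\nabla v-\nabla\psi,\nabla\phi\big).
$$
Since $|\nabla\varrho|=1$ near $\Gamma$, we have $|\nu^2\Delta E-E|+\nu^2|\nabla E|\le c\nu$. The choice $\phi=e$ proves (5.1).

*Step 2: reduction to a linear problem.* Let $\xi^*_\nu=\frac12(\xi_\nu+\bar\xi)$ and $\mathcal T_\nu=F'_\nu(\xi^*_\nu)$. By Lemma 3.2, $\mathcal T_\nu^{-1}:R^2_\nu\to\mathring X^2_\nu$ is uniformly bounded for small $\nu$. Subtracting the two optimality systems gives
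$$
K_\nu\xi_\nu-K_0\bar\xi+2N(\xi^*_\nu,\xi_\nu-\bar\xi)=0 .
$$
Let $\tilde y_\nu=y_0+(\bar y-y_0)^\nu$. Theorem 5.2, the imbedding $\mathcal W\hookrightarrow H^1(0,T;D(A^{3/8}))$ and the spectral theorem give
$$
\|\tilde y_\nu-\bar y\|_{Y^2_0}+\nu\|A\tilde y_\nu\|_2\le c\nu^{3/4}.
$$
Writing $\ell_\nu v=(0,\ w\mapsto\nu(v,Aw)_Q)$, we obtain
$$
\xi_\nu-(\tilde y_\nu,\bar\lambda)=\mathcal T_\nu^{-1}\ell_\nu\bar\lambda+O(\nu^{3/4})\quad\text{in }X^2_\nu .
$$
It therefore suffices to show, for $v\in\mathcal V=L^2(0,T;H\cap H^{3/4}(\Omega)^d)$ and $(z,\mu)=\mathcal T_\nu^{-1}\ell_\nu v$, that
$$
\|\mu+Ev\|_2+\|\nabla z-Ev\otimes\nabla\varrho\|_2=o(\sqrt\nu). \tag{5.2}
$$

*Step 3: a uniform bound.* The trace theorem on surfaces parallel to $\Gamma$ gives $\|Ev\|_2\le c\sqrt\nu\|v\|_{\mathcal V}$. At each time, Green's formula and the duality of $H^{-1/4}$ with $H^{1/4}$ give
$$
|(v,Aw)|\le c|v|_{H^{3/4}}\big(|\nabla w|_{H^{1/4}}+|\nabla w|_{L^2(\Gamma)}\big)\le c|v|_{H^{3/4}}|\nabla w|_2^{1/2}|Aw|_2^{1/2}.
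$$
Thus $\|\ell_\nu v\|_{R^2_\nu}\le c\sqrt\nu\|v\|_{\mathcal V}$, and the left-hand side of (5.2) is at most $c\sqrt\nu\|v\|_{\mathcal V}$. By linearity and density, we may assume $v=\varphi(t)v_0$ with $\varphi\in C_c^\infty(0,T)$ and $v_0\in H\cap W^{1,p}(\Omega)^d$.

*Step 4: the corrector.* For such $v$, put $\hat\zeta=(\nu v^\nu,\,v^\nu-v)$. Since $v^\nu-v=-\nu^2Av^\nu$,
$$
K_\nu\hat\zeta-\ell_\nu v=\big(\nu v^\nu_t,\ \ w\mapsto\alpha_Q\nu(v^\nu,w)_Q-\nu^2(\nabla v^\nu_t,\nabla w)_Q\big)=O(\nu)\quad\text{in }R^2_\nu .
$$
By (5.1), $|\nabla\hat z|+|\hat\mu|$ is bounded by $cE$ plus a function of $L^2$-norm $O(\nu^\beta)$. Also $\|\hat z_t\|_2=O(\nu)$. Morrey's inequality gives $|y^*_\nu|\le c\varrho^\theta$ with $\theta=1-(d+1)/p$. Lemma 2.2, with $q=2$ and some $\tilde q<2$, now yields
$$
\|N(\xi^*_\nu,\hat\zeta)\|_{R^2_\nu}\le c\big(\nu^{1/2+\theta}+\nu^{1/\tilde q}+\nu^\beta\big)=o(\sqrt\nu).
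$$
Hence $\mathcal T_\nu^{-1}\ell_\nu v=\hat\zeta+o(\sqrt\nu)$, and (5.1) implies (5.2).

Finally, $\nu^{-1}\|Ev\|_2^2\to\frac12\int_\Sigma|v|^2$ for continuous $v$. By Step 3 this extends to all $v\in\mathcal V$. ∎

### 5.3. Examples

**Example 1.** Hypothesis (H) also occurs at velocities much larger than $\kappa=1$. Take any $y_0$ and a smooth function $\varphi$ with $\varphi(0)=1$ that vanishes near $T$. Put $\bar y=\varphi y_0$, $\bar\lambda=-\bar y_t-B(\bar y)$ and $y_T=0$. Choose $\alpha_Q>\|\bar\lambda\|_\infty^2$ and
$$
y_Q=\bar y+\alpha_Q^{-1}\big(A\bar y+\bar\lambda_t+\bar y\cdot\nabla\bar\lambda-(\nabla\bar y)^T\bar\lambda\big).
$$
Then (H) holds with $\delta=\alpha_Q-\|\bar\lambda\|^2_\infty$.

Write $B(y_0)=y_0\cdot\nabla y_0-\nabla\pi$, so that $\bar u=-\varphi^2\nabla\pi$ on $\Sigma$. If this trace vanishes, then $\pi$ is constant on each component of $\Gamma$. Every harmonic polynomial $h$ then satisfies
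$$
\int_\Omega y_0\otimes y_0:\nabla^2h=-\int_\Gamma\pi\,\partial_nh=0 .
$$
Thus the limit in Theorem 5.3 is positive whenever $\int_\Omega y_0\otimes y_0$ is not a multiple of the identity.

**Example 2.** We test the hypotheses of Theorem 4.3. Let all data vanish. Then $\bar\xi=0$ is the global minimizer, and by (3.4) it satisfies (SSC) uniformly in $\nu$, even if $\alpha_R=0$.

Choose solenoidal $W,U\in C_c^\infty(\mathbb R^d)^d$ with $\int(W\cdot\nabla W)\cdot U>0$. Fix $x_0\in\Omega$ and a nonzero $\varphi\in C_c^\infty(0,T)$ with $\varphi\ge0$. Write $W_r=W((\cdot-x_0)/r)$, and likewise for other fields.

(a) *Let $\alpha_R=0$.* Take $r=\sqrt\nu$, $\xi_1=(0,krU_r)$ and $w=\varphi W_r$. Then $\mathcal H_{\nu,\xi_1}(w)\le(c-c'k)r^d<0$ for a fixed large $k$. So $(P^1)$ is unbounded below, although $\|\lambda_1\|_\infty=O(\sqrt\nu)$.

(b) *Let $p<d+1$, for instance $p=2$.* Take $\xi_1=(0,k\nu^{-1}\varphi(t/\nu)U_\nu)$ and $w=\varphi(t/\nu)W_\nu$. Then $\mathcal H_{\nu,\xi_1}(w)\le(c-c'k)\nu^{d-1}<0$ for large $k$. Again $(P^1)$ is unbounded below, although $\|\lambda_1\|_p=O(\nu^{(d+1)/p-1})$ tends to zero.

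(c) *Impose fixed finite bounds on $u$ in $(P^n)$.* Let $W^0$ be a solenoidal test field equal to $e_1$ near $x_0$. Take
$$
\nu=r^2,\qquad y_1=\epsilon(W^0+r^{1-d/p}U_r),\qquad\lambda_1=0 .
$$
A uniform estimate (4.1) would give $\|y_2\|_{Y^p_0}\le c\epsilon^2$. Test the linearized state equation with $\varphi\,r^{-d/p'}(\partial_1U)_r$ and let $r\to0$. The terms with $\partial_ty_2$, $\nu Ay_2$ and $u_2$ tend to zero, the first after integration by parts in time. The term $B'(y_1)y_2$ contributes $O(\epsilon^3)$. The term $B(y_1)$ tends to $\epsilon^2\int\varphi\int|\partial_1U|^2$. For small $\epsilon$ this is a contradiction.

## 6. Proofs

### 6.1. Proof of Theorem 2.3

The argument covers both choices of $A$. Eliminating $\mu$ from $K_\nu(z,\mu)=(f,g)$ leaves
$$
\mathfrak a(z,w):=j''(z,w)+(z_t+\nu Az,w_t+\nu Aw)_Q=\langle g,w\rangle+(f,w_t+\nu Aw)_Q,\qquad w\in Z^{q'}_\nu. \tag{6.1}
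$$
Put $l(s)=(\nu^2s^2+s+\alpha_Q)^{1/2}$ and $\Lambda=l(A)$. The function $l$ maps $S$ into $S$, and $|l(s)|\simeq|\nu s+s^{1/2}+\alpha_Q^{1/2}|$ on $S$. By Theorem 2.1(ii), $\Lambda$ meets the hypothesis of Theorem 2.1(iii) uniformly in $\nu$, and
$$
|\Lambda v|_q\simeq\nu|Av|_q+|A^{1/2}v|_q .
$$
Hence $\partial_t+\Lambda:Z^{q}_\nu\to\mathbb L^{q}$ is an isomorphism with uniform bounds, and likewise for $q'$.

The right-hand side of (6.1) can therefore be written as $(G,w_t+\Lambda w)_Q$ with $\|G\|_q\le c\|(f,g)\|_{R^q_\nu}$. By density we may assume $G\in C([0,T];D(A^2))$. Put $\Theta=\nu A+\alpha_T$. For regular $z$,
$$
\mathfrak a(z,w)=(z_t,w_t)_Q+(\Lambda z,\Lambda w)_Q+(\Theta z(T),w(T)).
$$
Let $z^1\in Z^q_\nu$ solve $z^1_t+\Lambda z^1=G$. Let $z^2(t)=(e^{-(T-t)\Lambda}-e^{-(T+t)\Lambda})v$, with $v$ to be chosen. Integration by parts gives
$$
\begin{aligned}
\mathfrak a(z^1,w)&=(G,w_t+\Lambda w)_Q-\big((\Lambda-\Theta)z^1(T),w(T)\big),\\
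\mathfrak a(z^2,w)&=\big((\Lambda+\Theta+(\Lambda-\Theta)e^{-2T\Lambda})v,w(T)\big).
\end{aligned}
$$
Thus $z^1+z^2$ solves (6.1) if $v=m(A)z^1(T)$, where
$$
m=\frac{\omega}{1+\omega e^{-2Tl}},\qquad\omega(s)=\frac{l(s)-\nu s-\alpha_T}{l(s)+\nu s+\alpha_T}.
$$
On $S$ we have $|\omega|\le1$ and $\operatorname{Re}l(s)\ge\frac12|s|^{1/2}$. Therefore
$$
|m(s)|\le\big(1-e^{-T|s|^{1/2}}\big)^{-1}\le1+T^{-1}|s|^{-1/2}.
$$
So $sm(s)/(1+s)$ is bounded by $1+1/T$. Since $1+A^{-1}$ is bounded, $\|m(A)\|\le c(1+1/T)$.

Extend $G$ by zero beyond $T$. Then $z^1(T+t)=e^{-t\Lambda}z^1(T)$, and maximal regularity on the half-line gives
$$
\int_0^\infty|\Lambda e^{-t\Lambda}z^1(T)|_q^q\,dt\le c\|G\|_q^q .
$$
As $m(A)$ commutes with $\Lambda$, it follows that $\|z^2\|_{Y^q_\nu}\le c(1+1/T)\|G\|_q$. This proves existence and the estimate. Uniqueness follows from existence for the exponent $q'$ and the symmetry of $\mathfrak a$. ∎

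### 6.2. Proof of Theorem 2.4

In the interior we freeze the drift and remove it by a Galilean transformation. Near the wall the drift is small.

We may enlarge $\mathcal K$ to $[0,1]\cdot\mathcal K$. By Theorem 2.3 and the method of continuity, it suffices to prove a uniform a priori estimate. Suppose there is none. Since $\mathcal K$ is compact, there are a fixed $a\in\mathcal K$, viscosities $\nu_n$ and $\zeta_n=(z_n,\mu_n)\in\mathring X^p_{\nu_n}$ of norm one such that $r_n=(K_{\nu_n}+\mathcal D(a))\zeta_n$ tends to zero in norm.

Replace $\zeta_n$ by $\zeta_n-K_{\nu_n}^{-1}r_n$. Then $\|\zeta_n\|_{X^p_{\nu_n}}\to1$, and the new residual is $-\mathcal D(a)K^{-1}_{\nu_n}r_n$. Dropping the index $n$, we have
$$
z_t+\nu Az+P(a\cdot\nabla z)+\mu=f, \tag{6.2}
$$
$$
j''(z,w)-(\mu,w_t+\nu Aw+a\cdot\nabla w)_Q=(G,\nabla w)_Q,\qquad w\in Z^{p'}_\nu, \tag{6.3}
$$
with $f,G\to0$ in $L^p(Q)$.

*Step 1: lower-order terms.* Test (6.3) with $z$ and use (6.2). This gives $j''(z,z)+\|\mu\|_2^2\to0$. Since $z$ is bounded in $L^\infty(Q)$, we get $\|z\|_p\to0$. The inequality $\|\nabla z\|_p^2\le c\|z\|_p\|Az\|_p$ then gives $\nu\|\nabla z\|_p\to0$.

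Testing (6.3) with $A^{-1}\phi$, $\phi\in C^\infty_c(0,T;H_{p'})$, shows that $\partial_tA^{-1}\mu$ is bounded in $\mathbb L^p$. So $A^{-1}\mu$ is bounded in $W^{1,p}(Q)$. It tends to zero in $L^2(Q)$, hence in $L^p(Q)$. Ehrling's inequality on $H_p$,
$$
|\mu|_{W^{-1,p}(\Omega)}\le\epsilon|\mu|_p+c_\epsilon|A^{-1}\mu|_p,
$$
shows that $\mu\to0$ in $L^p(0,T;W^{-1,p}(\Omega))$.

Call a sequence *negligible* if it is bounded in $L^p(Q)$ and tends to zero in $L^p(0,T;W^{-1,p}(\Omega))$. We have shown that $\mu$ and $\nabla z$ are negligible. Multiplication by a fixed function in $C(\bar Q)$ preserves this property, as one sees by uniform approximation with smooth functions.

*Step 2: localization.* Fix $x_0\in\Omega$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $x_0$. Put
$$
a^0(t)=a(x_0,t),\qquad e=a-a^0,\qquad\omega_\chi=\sup_{\operatorname{supp}\chi\times[0,T]}|e| .
$$
Let $\mathcal I=(1-\Delta)^{-1/2}$ on $\mathbb R^d$. For a pair of indices $i<j$, define
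$$
S_\chi v=\mathcal I\big(\chi(\partial_iv_j-\partial_jv_i)\big).
$$
This operator is bounded from $L^p(\Omega)^d$ to $L^p(\mathbb R^d)$. It annihilates gradients, so $S_\chi P=S_\chi$. Its adjoint produces solenoidal fields with compact support in $\Omega$ and preserves Sobolev regularity. Moreover,
$$
\partial_kS_\chi=S_\chi\partial_k+S_{\partial_k\chi},\qquad\partial_kS^*_\chi=S^*_\chi\partial_k+S^*_{\partial_k\chi}. \tag{6.4}
$$
For negligible $v$ we have
$$
S_\chi v\to0\ \text{ in }L^p(W^{-1,p}),\qquad S_\chi v-\mathcal I\big(\partial_i(\chi v_j)-\partial_j(\chi v_i)\big)\to0\ \text{ in }L^p. \tag{6.5}
$$
The same holds with any derivative of $\chi$ in place of $\chi$. In particular, $\|S_\chi v\|_p\le c\|\chi v\|_p+o(1)$, where $c$ is **independent of $\chi$**.

Set $\eta=S_\chi z$ and $\sigma=S_\chi\mu$, and apply $S_\chi$ to (6.2). By (6.4), the commutators are bounded by $c_\chi(\|z\|_p+\nu\|\nabla z\|_p)=o(1)$. Hence
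$$
\eta_t+a^0\cdot\nabla\eta+\nu(1-\Delta)\eta+\sigma=-S_\chi(e\cdot\nabla z)+o(1)\quad\text{in }L^p. \tag{6.6}
$$
Next insert $w=S_\chi^*\phi$ in (6.3), with $\phi$ in the whole-space version of $Z^{p'}_\nu$. Using the whole-space version of $j''$, we obtain
$$
j''(\eta,\phi)-\big(\sigma,\phi_t+a^0\cdot\nabla\phi+\nu(1-\Delta)\phi\big)=\sum_k\big(S_\chi(e_k\mu),\partial_k\phi\big)+o(1)\|\phi\|_{Y^{p'}_\nu}, \tag{6.7}
$$
with pairings over $\mathbb R^d\times(0,T)$. Indeed, by (6.4) the omitted terms are multiples of
$$
(G,\nabla S^*_\chi\phi),\quad(\eta,\phi),\quad(S_{\partial_k\chi}z,\partial_k\phi),\quad(S_{\partial_k\chi}\partial_kz,\phi),\quad(S_{\partial_k\chi}(a_k\mu),\phi),
$$
$$
\nu(\sigma,\phi),\quad\nu(S_{\Delta\chi}\mu,\phi),\quad\nu(S_{\partial_k\chi}\mu,\partial_k\phi).
$$
Each is $o(1)\|\phi\|_{Y^{p'}_\nu}$ by Step 1 and (6.5). For the last one, note that this norm controls $\nu\phi$ in $L^{p'}(W^{2,p'})$.

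*Step 3: interior convergence.* The substitution $x\mapsto x+\int_0^ta^0$ removes $a^0$ from (6.6) and (6.7). It changes the norms by factors depending only on $\|a\|_\infty$. The whole-space case of Theorem 2.3 therefore gives
$$
\|\nabla\eta\|_p+\|\sigma\|_p\le c\,\omega_\chi\big(\|\chi\nabla z\|_p+\|\chi\mu\|_p\big)+o(1).
$$
For vector fields on $\mathbb R^d$, the identity $\Delta v_j=\partial_j\operatorname{div}v+\sum_i\partial_i(\partial_iv_j-\partial_jv_i)$ implies
$$
|v|_p\le c\Big(\sum_{i<j}|\mathcal I(\partial_iv_j-\partial_jv_i)|_p+|\mathcal I\operatorname{div}v|_p+|\mathcal Iv|_p\Big).
$$
Apply this to $\chi\mu$ and $\chi\partial_kz$, and integrate in time. The last two terms tend to zero, because $\mu$ and $\partial_kz$ are solenoidal and negligible. With (6.4) and (6.5), we arrive at
$$
\|\chi\nabla z\|_p+\|\chi\mu\|_p\le c\,\omega_\chi\big(\|\chi\nabla z\|_p+\|\chi\mu\|_p\big)+o(1),
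$$
where $c$ is independent of $\chi$. Choose the support of $\chi$ so small that $c\omega_\chi\le\frac12$. A finite covering shows that $\nabla z,\mu\to0$ in $L^p(\Omega'\times(0,T))$ for every $\Omega'\Subset\Omega$.

*Step 4: conclusion.* The field $a$ is continuous and vanishes on $\Sigma$. Step 3 therefore implies $\||a|(|\nabla z|+|\mu|)\|_p\to0$. By Lemma 2.2, $\mathcal D(a)\zeta_n\to0$, and so $K_{\nu_n}\zeta_n\to0$. Theorem 2.3 gives $\|\zeta_n\|_{X^p_{\nu_n}}\to0$, a contradiction. ∎

### 6.3. Proof of Theorem 5.2

*Step 1: interior regularity.* We use a difference-quotient form of the parameter trick [3]. Let $\Omega'\Subset\Omega$ and $Q'=\Omega'\times(0,T)$. Let $\Phi_s$ be the flow of a solenoidal test field that equals a coordinate vector near $\overline{\Omega'}$. The maps
$$
\Pi_sv=(\nabla\Phi_s)^{-1}(v\circ\Phi_s)
$$
form a strongly continuous group on $H_q$ and on $V_q$.

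Test $F_0(\Pi_s\bar\xi)$ with fields of the form $\Pi_sw$ and change variables. Only values and first derivatives occur, and $\det\nabla\Phi_s=1$. So we recover the forms defining $K_0$ and $N$, with coefficients changed by $O(s)$. For the data, $|\langle g_0,\Pi_sw-w\rangle|\le c|s|\|w\|_{Y^{p'}_0}$, because $\|\Pi_sw-w\|_{p'}\le c|s|\|\nabla w\|_{p'}$ and $y_T\in W^{1,p}$. Hence
$$
F_0'\big(\tfrac12(\Pi_s\bar\xi+\bar\xi)\big)(\Pi_s\bar\xi-\bar\xi)=F_0(\Pi_s\bar\xi)=O(s)\quad\text{in }R^p_0 .
$$
Also $|\Pi_sy_0-y_0|_{1,p}\le c|s|$. Subtract this initial value and apply Lemma 3.2 and Theorem 4.1. We get $\|\Pi_s\bar\xi-\bar\xi\|_X\le c|s|$ for small $s$. On $\Omega'$ the map $\Pi_s$ is a translation, so
$$
\nabla\bar y\in W^{1,p}(Q'),\qquad\nabla\bar\lambda\in L^p(Q'). \tag{6.8}
$$

*Step 2: regularity for $K_0$.* Let $\mathcal X=\mathring X^2_0\cap(\mathcal W\times H^{3/4}(Q)^d)$. Let $\mathcal R\subset R^2_0$, with the quotient norm, consist of the pairs $\big(f,\ w\mapsto\langle g,w\rangle+(h,w(T))\big)$ with
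$$
f\in\mathbb L^2\cap H^{3/4}(Q)^d,\qquad g\in(H^{1/4}(Q)^d)',\qquad h\in H^{1/4}(\Omega)^d .
$$
We claim that $K_0^{-1}:\mathcal R\to\mathcal X$ is bounded. In (6.1) use $(f,w_t)_Q=(f(T),w(T))-\langle f_t,w\rangle$, and move the terms with $\alpha_Q$ and $\alpha_T$ to the right. This gives
$$
(z_t,w_t)_Q+(\nabla z,\nabla w)_Q=\langle\tilde g,w\rangle+(\tilde h,w(T)),
$$
where $\tilde g\in(H^{1/4}(Q)^d)'$ and $\tilde h\in H\cap H^{1/4}(\Omega)^d=D(A^{1/8})$ are bounded in terms of the data.

The form on the left defines the self-adjoint operator $\mathcal A=A-\partial_t^2$ on $\mathbb L^2$, with $z(0)=z_t(T)=0$. Expansion in eigenfunctions shows
$$
D(\mathcal A)\subset H^2(0,T;H)\cap L^2(0,T;D(A))\subset H^2(Q)^d .
$$
By interpolation, $D(\mathcal A^{1/8})\subset H^{1/4}(Q)^d$ and $D(\mathcal A^{7/8})\subset\mathcal W\subset H^{7/4}(Q)^d$. So the contribution of $\tilde g$ to $z$ lies in $\mathcal W$.

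On an eigenspace of $A$ with eigenvalue $k^2$, the contribution of $\tilde h$ has the time factor $\sinh(kt)/(k\cosh kT)$. Its $H^r(0,T)$-norm is at most $ck^{r-3/2}$ for $0\le r\le2$. This contribution therefore lies in $\mathcal W$ too. Finally, $\mu=f-z_t\in H^{3/4}(Q)^d$, and the claim is proved.

*Step 3: the convection terms.* For $a\in Y^p_0$, let
$$
\mathcal G(a)(z,\mu)=\big(P(a\cdot\nabla z),\ \ w\mapsto-b_Q(a,w,\mu)-b_Q(w,a,\mu)\big),
$$
so that $N(\bar\xi,\bar\xi)=\mathcal G(\bar y)\bar\xi$. For $r=0$ and $r=1$, the operator
$$
\mathcal G(a):H^{1+r}(Q)^d\times H^r(Q)^d\to H^r(Q)^d\times(H^{1-r}(Q)^d)'
$$
has norm at most $c\|a\|_{Y^p_0}$. Here we use that products of $L^p(Q)$ and $H^1(Q)$ lie in $L^2(Q)$. For $r=1$ we also use $b_Q(a,w,\mu)=-b_Q(a,\mu,w)$. Interpolation gives the same bound for $r=3/4$.

By a Neumann series, if $\|a\|_{Y^p_0}$ is small, then $K_0+\mathcal G(a):\mathring X^2_0\to R^2_0$ is invertible and its inverse maps $\mathcal R$ into $\mathcal X$.

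By density, write $\bar y=a_1+a_2$, where $a_2$ is this small, and $a_1$ is smooth, solenoidal and supported in $\Omega'\times[0,T]$ for some $\Omega'\Subset\Omega$. By (6.8), $\mathcal G(a_1)\bar\xi\in\mathcal R$. The pair $\zeta=\bar\xi-(y_0,0)$ solves
$$
(K_0+\mathcal G(a_2))\zeta=(0,g_0)-(K_0+\mathcal G(a_2))(y_0,0)-\mathcal G(a_1)\bar\xi .
$$
The right-hand side belongs to $\mathcal R$, since $y_0,y_T\in D(A)$. Hence $\zeta\in\mathcal X$. ∎

## References

[1] H. Abels. Bounded imaginary powers and $H^\infty$-calculus of the Stokes operator in unbounded domains. In *Nonlinear Elliptic and Parabolic Problems*. Birkhäuser, Basel, 2005.

[2] F. Abergel and R. Temam. On some control problems in fluid mechanics. *Theoret. Comput. Fluid Dynam.*, 1:303–325, 1990.

[3] S. B. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A*, 115:91–107, 1990.

[4] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

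[5] G. Dore and A. Venni. On the closedness of the sum of two closed operators. *Math. Z.*, 196:189–201, 1987.

[6] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier-Stokes Equations*. Second edition, Springer, New York, 2011.

[7] Y. Giga. Domains of fractional powers of the Stokes operator in $L_r$ spaces. *Arch. Rational Mech. Anal.*, 89:251–265, 1985.

[8] Y. Giga and H. Sohr. Abstract $L^p$ estimates for the Cauchy problem with applications to the Navier-Stokes equations in exterior domains. *J. Funct. Anal.*, 102:72–94, 1991.

[9] W. Gong, M. Hinze, and Z. J. Zhou. Space-time finite element approximation of parabolic optimal control problems. *J. Numer. Math.*, 20:111–145, 2012.

[10] M. Hintermüller and M. Hinze. A SQP-semismooth Newton-type algorithm applied to control of the instationary Navier-Stokes system subject to control constraints. *SIAM J. Optim.*, 16:1177–1200, 2006.

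[11] M. Hinze and K. Kunisch. Second order methods for optimal control of time-dependent fluid flow. *SIAM J. Control Optim.*, 40:925–946, 2001.

[12] T. Kato. Remarks on zero viscosity limit for nonstationary Navier-Stokes flows with boundary. In *Seminar on Nonlinear Partial Differential Equations*. Springer, New York, 1984.

[13] J.-L. Lions. *Perturbations singulières dans les problèmes aux limites et en contrôle optimal*. Lecture Notes in Math. 323, Springer, Berlin, 1973.

[14] A. Noll and J. Saal. $H^\infty$-calculus for the Stokes operator on $L_q$-spaces. *Math. Z.*, 244:651–688, 2003.

[15] M. Ortiz, B. Schmidt, and U. Stefanelli. A variational approach to Navier-Stokes. arXiv:1802.06606, 2018.

[16] H. Sohr. *The Navier-Stokes Equations. An Elementary Functional Analytic Approach*. Birkhäuser, Basel, 2001.

[17] F. Tröltzsch. On the Lagrange-Newton-SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.

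[18] D. Wachsmuth. Analysis of the SQP-method for optimal control problems governed by the instationary Navier-Stokes equations based on $L^p$-theory. Preprint 13-2004, Institut für Mathematik, TU Berlin, 2004.
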